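# CONVERGENCE OF ALTERNATING DIRECTION METHODS WITH FINITELY MANY ACCUMULATION POINTS: A PROOF BY ROUNDING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guan, Jiang, Dong, and Chu showed that an alternating minimization method with uniquely solvable subproblems converges if its iterates are bounded and have finitely many accumulation points, its updates and objective function are smooth, and one accumulation point is a nondegenerate local minimizer. This note proves their theorem in two short paragraphs. Each iterate is rounded to the nearest accumulation point. The rounded sequence eventually obeys the algorithm exactly, and a strict descent in a finite set must stop. The only outside fact used is the Bolzano–Weierstrass theorem. The updates need only be continuous, and the objective function needs no regularity at all. An example shows that unique solvability at the accumulation points cannot be omitted. Two applications to tensor approximations with generic data are included.

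**Key words.** alternating optimization, accumulation points, convergence of iterates, rank-one approximation, Kronecker approximation

**AMS subject classifications.** 65K05, 90C26, 15A69

## 1. Introduction

An alternating direction method updates variables $\mathbf{x}^{(\ell)}\in U^{(\ell)}\subset\mathbb{R}^{I_\ell}$ one after another by a rule

$$
\mathbf{x}^{(\ell)}_{k+1}=f^{(\ell)}\big(\mathbf{x}^{(1)}_{k+1},\ldots,\mathbf{x}^{(\ell-1)}_{k+1},\mathbf{x}^{(\ell+1)}_{k},\ldots,\mathbf{x}^{(n)}_{k}\big),\qquad \ell=1,\ldots,n. \tag{1.1}
$$

With $\mathbf{z}=(\mathbf{x}^{(1)},\ldots,\mathbf{x}^{(n)})$, a full sweep reads $\mathbf{z}_{k+1}=F(\mathbf{z}_k)$, where the transition function $F$ maps a set $U\subset U^{(1)}\times\cdots\times U^{(n)}$ into itself. When the steps minimize a real objective function $h$, the values $h(\mathbf{z}_k)$ are monotone, but the iterates need not converge. The main theorem of Guan, Jiang, Dong, and Chu [4, Theorem 2.5] states that they do converge under the following conditions.

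- **(H1)** The set $U$ is closed, $F$ is continuous, and $\{\mathbf{z}_k\}$ is bounded with finitely many accumulation points.
- **(H2)** Each $f^{(\ell)}$ is continuously differentiable and, given the other variables, returns the unique global minimizer of $h$ over $U^{(\ell)}$.
- **(H3)** The function $h$ is twice continuously differentiable.
- **(H4)** Some accumulation point is a local minimizer of $h$ with positive definite Hessian.

The proof in [4] builds on Bezdek and Hathaway [2]. It identifies the Jacobian of $F$ with a block Gauss–Seidel matrix, invokes the convergence theorem for positive definite linear systems, and finishes with a lemma of Moré and Sorensen [10].

A shorter proof, which already dispenses with (H4), follows from Meyer's theory of strictly monotone algorithms [8]. Once it is observed that a sweep lowers $h$ whenever it moves the point, that route has four steps.

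1. Monotonicity and the continuity of $h$ make $h$ constant on the accumulation points.
2. These points are mapped to accumulation points, and hence are fixed by $F$.
3. A subsequence argument gives $\mathbf{z}_{k+1}-\mathbf{z}_k\to0$.
4. A separation argument, in the form of Ostrowski's connectedness theorem [11] or the Moré–Sorensen lemma, leaves only one accumulation point.

The last two steps can be merged into an $\epsilon$–$\delta$ trapping argument [3, Proposition VII.4]. The Moré–Sorensen lemma remains the closing step in recent work [7]. Closest in spirit to this note is Vaida's analysis of convergence and limiting cycles in EM and MM algorithms [13]. The underlying fact, that a finite limit set of a bounded orbit is a cycle, is classical. Proofs using systems of neighborhoods appear in [1] and [4, Theorem 2.2].

Our contribution is to replace the four steps by the single identity (2.1), which transfers the iteration to a finite set. No limit of objective values is taken, no neighborhoods are constructed, and the step lengths are never examined. The same identity yields the classical fact about cycles. What we offer as new is this arrangement of the proof, not that fact or the principle of strict descent.

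Section 2 contains the complete proof and a discussion of its conditions. Sections 3 and 4, on which the proof does not depend, illustrate the theorem with the rank-one and the orthogonal Kronecker approximations. We do not revisit the other applications in [4]. For the Tucker problem, see [7, 15].

## 2. Basic theory

We first show that rounding an orbit eventually produces another orbit.

**LEMMA 2.1.** *Let $U\subset\mathbb{R}^N$ and $F:U\to U$. Suppose that the sequence $\mathbf{z}_{k+1}=F(\mathbf{z}_k)$ is bounded, that its set $\Omega$ of accumulation points is a finite subset of $U$, and that $F$ is continuous at each point of $\Omega$. Let $\mathbf{p}_k$ be a point of $\Omega$ nearest to $\mathbf{z}_k$. Then $\mathbf{z}_k-\mathbf{p}_k\to0$, and $\mathbf{p}_{k+1}=F(\mathbf{p}_k)$ for all large $k$.*

*Proof.* By the Bolzano–Weierstrass theorem, every subsequence of $\{\mathbf{z}_k\}$ accumulates at a point of $\Omega$, so $\mathbf{z}_k-\mathbf{p}_k\to0$. Since $F$ is continuous at each of the finitely many values of $\mathbf{p}_k$, also $F(\mathbf{z}_k)-F(\mathbf{p}_k)\to0$. Therefore

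$$
\mathbf{p}_{k+1}-F(\mathbf{p}_k)=(\mathbf{p}_{k+1}-\mathbf{z}_{k+1})+\big(F(\mathbf{z}_k)-F(\mathbf{p}_k)\big)\longrightarrow0. \tag{2.1}
$$

The left side takes only finitely many values, so it is eventually zero. □

Now we bring in the objective function.

**THEOREM 2.2.** *Let $\{\mathbf{z}_k\}$ be generated by (1.1), and let $h$ be any real function on $U^{(1)}\times\cdots\times U^{(n)}$. Assume the following.*

1. *The sequence and its transition function $F$ satisfy the hypotheses of Lemma 2.1.*
2. *In a sweep started at any point of $\Omega$, each $f^{(\ell)}$ returns the unique global minimizer of $h$ over $U^{(\ell)}$ with the other variables held fixed.*

*Then $\{\mathbf{z}_k\}$ converges to a fixed point of $F$.*

*Proof.* In a sweep started at $\mathbf{p}\in\Omega$, each step either leaves its variable unchanged or, by uniqueness, strictly lowers $h$. Hence

$$
F(\mathbf{p})=\mathbf{p}\qquad\text{or}\qquad h(F(\mathbf{p}))<h(\mathbf{p}). \tag{2.2}
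$$

By Lemma 2.1, for large $k$ every change of $\mathbf{p}_k$ thus strictly lowers $h(\mathbf{p}_k)$. As $\Omega$ is finite, $\mathbf{p}_k$ is eventually a constant $\mathbf{p}$. By the lemma again, $F(\mathbf{p})=\mathbf{p}$ and $\mathbf{z}_k\to\mathbf{p}$. □

Condition (H1) implies the first assumption, and (H2) implies the second. **This proves [4, Theorem 2.5] in full**, for any number of variables. Conditions (H3) and (H4) and the differentiability in (H2) have not been used.

The alternative between convergence and cycling in [4, Theorem 2.2] follows just as quickly.

**COROLLARY 2.3.** *Under the hypotheses of Lemma 2.1, $\Omega$ is a single periodic orbit of $F$. The sequence $\{\mathbf{z}_k\}$ either converges or eventually visits any given disjoint neighborhoods of the points of $\Omega$ in cyclic order.*

*Proof.* A tail of $\{\mathbf{p}_k\}$ is an orbit of $F$ in a finite set, so it ends in a cycle. Each point of $\Omega$ equals $\mathbf{p}_k$ for infinitely many $k$, so this cycle is all of $\Omega$. The rest follows from $\mathbf{z}_k-\mathbf{p}_k\to0$. □

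Three comments on the conditions are in order.

a. *Monotonicity along the iterates is not needed.* The function $h$ is evaluated only in sweeps started in $\Omega$. All three results therefore remain true for inexact iterates $\mathbf{z}_k\in U$ with $\mathbf{z}_{k+1}-F(\mathbf{z}_k)\to0$, the other hypotheses being unchanged. One simply adds this error to the middle expression in (2.1).

b. *Finiteness is used throughout.* It is part of (H1) and must be verified in each application. For continuous $h$ and $F$, the longer classical route can manage with one isolated accumulation point. Our argument also gives no rate of convergence, and none is asserted in [4, Theorem 2.5].

c. *Uniqueness matters at the accumulation points.* We have read (H2) as a property of the functions $f^{(\ell)}$. One might hope to require uniqueness only in the subproblems actually encountered or, as a footnote in [4] suggests, only a smooth choice of minimizer. The next example shows that both of these variants are false.

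**EXAMPLE 2.4.** For $x,y,t\in\mathbb{R}$, put

$$
h_0(x,y)=2(x^6+y^6)+3(x^4+y^4)-12x^2y^2,\qquad f(t)=\frac{2t}{\sqrt{1+\sqrt{1+8t^2}}}.
$$

The function $f$ is odd and analytic, and $s=f(t)^2$ is the nonnegative root of $s^2+s=2t^2$. In particular, $f(1)=1$ and $1<f(t)<t$ for $t>1$. The derivative of $h_0$ with respect to $s=x^2$ is $6(s^2+s-2y^2)$. Hence the global minimizers of $h_0(\cdot,y)$ are exactly $\pm f(y)$, and those of $h_0(x,\cdot)$ are exactly $\pm f(x)$. Consider

$$
h(x,y)=h_0(x,y)+(x-f(y))^2(y+f(x))^2,\qquad
\begin{cases}x_{k+1}=f(y_k),\\ y_{k+1}=-f(x_{k+1}),\end{cases}\qquad y_0=2.
$$

The added term is nonnegative and vanishes after either update, so both updates always return global minimizers. If the frozen variable equals $t$, the added term at the only competing point is $4f(t)^2\big(t-f(f(t))\big)^2$, which is positive for $|t|>1$. The absolute values of $y_0,x_1,y_1,\ldots$ decrease strictly to $1$, so every subproblem encountered has a unique solution.

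Nevertheless, the signs alternate, and there are exactly two accumulation points, $\pm(1,-1)$. At both,

$$
\nabla h_0=0,\qquad \nabla^2h_0=\begin{bmatrix}72&48\\48&72\end{bmatrix},
$$

and the added term attains its minimum. Both are therefore local minimizers of $h$ with positive definite Hessian. Thus (H1), (H3), and (H4) hold, yet the iterates do not converge.

## 3. Application to a known case

To verify finiteness, we use a standard argument from Morse theory; compare [9, §6]. It rests on Sard's theorem, which says that the critical values of a smooth map have measure zero.

**LEMMA 3.1.** *Let $\varphi$ be a smooth immersion of a compact manifold $M$ without boundary into a Euclidean space $E$. For almost every $A\in E$, the function $\langle A,\varphi(\cdot)\rangle$ has finitely many critical points.*

*Proof.* The normal bundle

$$
\mathcal{N}=\{(\mathbf{z},A)\in M\times E:\ A\perp d\varphi(T_{\mathbf{z}}M)\} \tag{3.1}
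$$

is a manifold of dimension $\dim E$. Let $\pi:\mathcal{N}\to E$ be the projection $\pi(\mathbf{z},A)=A$. The critical points for $A$ correspond to the compact set $\pi^{-1}(A)$. Almost every $A$ is a regular value of $\pi$. For such $A$, this set is discrete by the inverse function theorem, and hence finite. □

The best rank-one approximation of a real tensor $T$ amounts to maximizing

$$
\lambda(\mathbf{z})=\langle T,\mathbf{u}^{(1)}\circ\cdots\circ\mathbf{u}^{(n)}\rangle
$$

over unit vectors. As a function of $\mathbf{u}^{(\ell)}$ alone, $\lambda$ is a linear form $\langle\mathbf{v},\mathbf{u}^{(\ell)}\rangle$. The high-order power method replaces $\mathbf{u}^{(\ell)}$ by $\mathbf{v}/\|\mathbf{v}\|$, the unique maximizer when $\mathbf{v}\ne0$.

Suppose that $\lambda(\mathbf{z}_0)>0$. On the compact set $U=\{\lambda\ge\lambda(\mathbf{z}_0)\}$ we always have $\mathbf{v}\neq0$, so $F:U\to U$ is continuous and (2.2) holds with $h=-\lambda$. Since $\lambda(\mathbf{z}_k)$ converges, each accumulation point satisfies $\lambda(F(\mathbf{p}))=\lambda(\mathbf{p})$. It is therefore fixed by $F$, optimal in each variable, and critical.

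The outer product is an immersion of the product of spheres, because the $n$ terms of its differential are mutually orthogonal and have the norms of the respective tangent vectors. Lemma 3.1 and Theorem 2.2 now give convergence for almost every $T$ from every start with $\lambda(\mathbf{z}_0)>0$. Generic convergence is due to Wang and Chu [14]. Uschmajew [12] removed the genericity by using the Łojasiewicz inequality.

## 4. Application to the orthogonal Kronecker approximation

Let $\mathscr{S}(m,n)$ be the manifold of real $m\times n$ matrices with orthonormal columns. Given $A\in\mathbb{R}^{m_1m_2\times n_1n_2}$ with $m_i\ge n_i$, consider minimizing

$$
h(Q_1,Q_2)=\tfrac12\|A-Q_1\otimes Q_2\|_F^2=\text{constant}-\langle A,Q_1\otimes Q_2\rangle
$$

over $M=\mathscr{S}(m_1,n_1)\times\mathscr{S}(m_2,n_2)$. Define linear maps $Z_1$ and $Z_2$, which also depend linearly on $A$, by

$$
\langle A,X\otimes Y\rangle=\langle Z_1(Y),X\rangle=\langle Z_2(X),Y\rangle.
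$$

Any orthonormal polar factor of $Z$ maximizes $\langle Z,\cdot\rangle$ over $\mathscr{S}(m,n)$. If $Z$ has full column rank, the maximizer is unique and equals $Z(Z^\top Z)^{-1/2}$ [5, Chapter 8]. The polar method [4, Algorithm 5] replaces $Q_1$ by a polar factor of $Z_1(Q_2)$, and then $Q_2$ by a polar factor of $Z_2(Q_1)$. We allow any fixed rule for choosing among nonunique factors.

The analysis in [4, Theorem 4.6] assumes a definite Hessian and full rank along the iteration. For generic data, convergence needs neither assumption. Related polar methods are studied by other means in [6].

**THEOREM 4.1.** *For almost every $A$, the polar method converges from every starting point. Each factor of the limit uniquely minimizes $h$ when the other is held fixed.*

*Proof.* Let $\varphi(Q_1,Q_2)=Q_1\otimes Q_2$. Tangent vectors satisfy $\langle H_i,Q_i\rangle=0$, so

$$
\|H_1\otimes Q_2+Q_1\otimes H_2\|_F^2=n_2\|H_1\|_F^2+n_1\|H_2\|_F^2 .
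$$

Thus $\varphi$ is an immersion, and by Lemma 3.1, $h$ has finitely many critical points for almost every $A$.

Next, on the bundle (3.1), consider

$$
\Delta=\det\big(Z_1(Q_2)^\top Z_1(Q_2)\big)\,\det\big(Z_2(Q_1)^\top Z_2(Q_1)\big).
$$

On the fiber over $(Q_1,Q_2)$, this is a polynomial in $A$. The fiber contains $A=Q_1\otimes Q_2$, because $\|\varphi\|_F$ is constant. At that point $Z_1(Q_2)=n_2Q_1$ and $Z_2(Q_1)=n_1Q_2$, so $\Delta\ne0$. Hence $\{\Delta=0\}$ has measure zero in each fiber and, by Fubini's theorem, in $\mathcal{N}$. Its image under $\pi$, a smooth map between manifolds of equal dimension, also has measure zero. Consequently, for almost every $A$, the critical points are finite in number and both matrices have full column rank at each of them. Fix such an $A$.

Let $h_*$ be the limit of the nonincreasing objective values. For $k\ge1$ and any feasible $W_1,W_2$, the optimality of the updates gives

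$$
h_*\le h(W_1,Q_2^{(k)}),\qquad h_*\le h(Q_1^{(k)},W_2).
$$

An accumulation point $(P_1,P_2)$ has value $h_*$. Passing to the limit shows that it is optimal in each factor, and hence critical. So $\Omega$ is finite, and $Z_1(P_2)$ and $Z_2(P_1)$ have full column rank. The sweep from $(P_1,P_2)$ therefore has the unique solutions $P_1$ and $P_2$, and the formula for the polar factor shows that $F$ is continuous there. Since $M$ is compact, Theorem 2.2 applies. □

We do not assert that the limit is a local minimizer in both factors jointly. For $n_1=n_2=1$, the method is the power method for singular vectors, and it remains at a nondominant singular pair with positive singular value if started there.

## 5. Conclusion

A bounded orbit of a continuous map on a closed set, if it has finitely many accumulation points, eventually rounds to an exact orbit among those points. When the map is an alternating minimization with uniquely solvable subproblems, the rounded orbit descends strictly until it stops. These two observations prove the main theorem of [4] without derivatives, spectral estimates, or a separate convergence criterion for sequences.
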